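# Globally Optimal Charge-Limited Minimum-Power Controls for Neuron Phase Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-power current that makes a phase model $\dot\theta=f(\theta)+g(\theta)I$ spike at a prescribed time with zero net charge. The known solution of this problem rests on necessary conditions and restricts the charge only at the end of the cycle. We solve the problem globally and allow, besides an amplitude bound $M$, a bound $P$ on the charge accumulated at every instant. The functions $f$ and $g$ are periodic with Lipschitz derivatives and may change sign. For finite $P$ we assume $f(0)>M|g(0)|$, and we show that this cannot be dropped. The feasible spiking times form an interval. At each of its interior points the optimal control is unique, advances the phase strictly, and is an explicit feedback whose multipliers are unique and maximize a concave functional. We also find the exact charge threshold for firing an excitable model and, for unbounded amplitude, the limits of the spiking times of the sinusoidal and SNIPER models.

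## I. Introduction

Electrical stimulation of nervous tissue underlies deep brain stimulation and many neural prostheses. A stimulus for such a device should consume little power, and it should be charge-balanced, meaning that the current integrates to zero over a cycle. Balance alone does not make it safe. An electrode can store only a limited charge before irreversible reactions begin [1], and the usual criteria for tissue damage involve the charge carried by a single pulse [2]. It is therefore natural to limit the accumulated charge at all times.

Phase models [3] are the standard setting for designing such stimuli. Moehlis, Shea-Brown, and Rabitz [4] obtained a unique minimum-power current in the absence of constraints, and amplitude bounds were treated in [5]. Charge balance was added in [6], [7]. The closest work is that of Dasanayake and Li [8], who derived from the maximum principle a saturated feedback depending on two constants. Their derivation discards backward motion of the phase, sets aside abnormal extremals for the general model, and assumes that two nonlinear equations determine the constants. Extreme spiking times under charge balance were studied in [9], [10]. Recently, a quadratic penalty on accumulated charge was used for discrete-time linear systems [11]. We know of no proof that the feedback of [8] is globally optimal for a general phase model, and of no solution under a hard limit on the accumulated charge.

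In this article we provide both, for every spiking time in the interior of the feasible range. The model needs Lipschitz derivatives and, when the charge is limited, a spike phase at which no allowed current can stop the neuron. It may be oscillatory or excitable, and the forcing need not be weak. The constant charge multiplier of [8] becomes a function of phase, and intervals of zero current appear between the pulses of the stimulus.

The proof uses several known ideas. Verification by convex duality is classical in optimal control [12]. Monotonicity of minimizers is known for scalar autonomous problems without a charge variable [13]. The duality between a bound on an antiderivative and a total variation penalty comes from the taut string method [14], [15], and truncation is a standard tool for such penalties. The main new steps are a charge estimate for trajectories that reverse direction, and a proof that the dual solution never stops the phase.

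Section II derives the control law and proves the main theorem. Section III applies it to three standard models, and Section IV discusses its scope. The technical proofs are in the appendices.

## II. Optimal Charge-Limited Controls for Spiking Neurons

Consider the phase model
$$\dot\theta=f(\theta)+g(\theta)I(t),\tag{1}$$
where $f$ is the baseline dynamics, $g$ is the phase response curve, and spikes occur at multiples of $2\pi$. Given $M,P\in(0,\infty]$, we study the problem
$$\begin{aligned}\min_{I\in L^2(0,T)}\quad&E[I]=\int_0^TI(t)^2dt,\\ \text{s.t.}\quad&\dot\theta=f(\theta)+g(\theta)I,\quad\theta(0)=0,\quad\theta(T)=2\pi,\\ &\dot p=I,\quad p(0)=p(T)=0,\\ &|I(t)|\le M,\quad |p(t)|\le P.\end{aligned}\tag{P}$$
The problem of [8] is the case $P=\infty$. With the convention $\infty\cdot0=0$, we assume the following throughout.

- **(A1)** $f$ and $g$ are $2\pi$-periodic and have Lipschitz derivatives.
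- **(A2)** If $P<\infty$, then $f(0)>M|g(0)|$.

Condition (A2) holds for all $M$ in the usual case $g(0)=0<f(0)$.

A *balanced stimulus* of duration $T$ is a control satisfying all constraints of (P) except possibly $|p|\le P$. Its *peak charge* is $\max|p|$, and it is *admissible* if this is at most $P$. Let $\mathcal T$ be the set of durations of admissible stimuli and $V(T)$ the infimum in (P). Trajectories need not be monotone. We repeatedly use the identity
$$\int_s^t\psi(\theta)\dot\theta\,d\tau=\int_{\theta(s)}^{\theta(t)}\psi(z)\,dz,\tag{2}$$
valid for absolutely continuous $\theta$ and bounded Borel $\psi$.

For a fixed phase $z$, the difference $y=\theta-z$ satisfies $\dot y=f(z)+g(z)I+a(t)y$ with $a$ integrable. If $f(z)>M|g(z)|$, then $ye^{-\int a}$ is strictly increasing, so $z$ is visited at most once and is crossed upward. We call such a phase *one-way*. In particular, for $P<\infty$ every balanced stimulus has $0<\theta<2\pi$ on $(0,T)$.

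If instead $f(z)+M|g(z)|\le0$, then $ye^{-\int a}$ is nonincreasing, $z$ cannot be crossed upward, and $\mathcal T$ is empty. We therefore assume
$$f+M|g|>0.\tag{3}$$
Then $g\ne0$ wherever $f\le0$, and by compactness $f+M_1|g|>0$ for some finite $M_1\in(0,M]$.

### A. Minimum-Power Control with Constrained Amplitude and Charge

Let $c$ and $m$ be multipliers for time and charge. The least cost per unit of forward phase is
$$\Lambda(\theta,c,m)=\inf\left\{\frac{I^2+mI-c}{f+gI}:\ |I|\le M,\ f+gI>0\right\}.\tag{4}$$
This function is upper semicontinuous, and it is concave in $(c,m)$. Let $\operatorname{sat}_M$ denote projection onto $[-M,M]$ and $R^+=\max\{R,0\}$, and put
$$R=f^2-mfg-cg^2,\qquad u(\theta,c,m)=\operatorname{sat}_M\!\left(\frac{\sqrt{R^+}-f}{g}\right),\tag{5}$$
where the quotient means $-m/2$ if $g=0$. This is the feedback of [8], extended to $R<0$. The resulting phase velocity is the continuous function
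$$v=f+gu=\min\Big\{f+M|g|,\ \max\big\{\sqrt{R^+},\,f-M|g|\big\}\Big\}.\tag{6}$$
It is nonnegative, and it vanishes exactly when $R\le0$ and $f\le M|g|$. Finally, define $m_c(\theta)=-cg/f$ where $f>0$, and $m_c(\theta)=\operatorname{sgn}(g)\cdot\infty$ where $f\le0$.

**Lemma 1.** (a) *Where $v>0$, the infimum (4) is attained at $u$, which is locally Lipschitz. There $\partial_c\Lambda=-1/v$, $\partial_m\Lambda=u/v$, and*
$$I^2+mI-c\ \ge\ \Lambda\cdot(f+gI)+(I-u)^2\quad\text{for all }|I|\le M.\tag{7}$$
*If $R<0$ and $f\le M|g|$, then $\Lambda=-\infty$.*

(b) *If $\Lambda(\theta,c,m)$ is finite and the real number $k$ satisfies $m<k\le m_c$ or $m_c\le k<m$, then $\Lambda(\theta,c,k)>\Lambda(\theta,c,m)$. Where $f>0$, we have $u=0$ if and only if $m=m_c$.*

*Proof.* (a) For $g\neq0$, the substitution $s=f+gI$ turns the quotient in (4) into $(s+R/s+mg-2f)/g^2$, with $s>0$ and $|s-f|\le M|g|$. This gives the minimizer and the case $\Lambda=-\infty$. For $g=0$ one minimizes $I^2+mI$.

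Near a zero of $g$, the quotient in (5) equals $-(mf+cg)/(f+\sqrt R)$. Near a point with $R\le0<v$, the function $u$ is constant. Hence $u$ is locally Lipschitz. The supergradient $(-1/v,u/v)$ of $\Lambda$ is continuous, so it is the gradient. The monic quadratic $I^2+mI-c-\Lambda\cdot(f+gI)$ vanishes at $u$ and has a local minimum there relative to $[-M,M]$, which gives (7).

(b) For $f>0$,
$$\frac{I^2+mI-c}{f+gI}=-\frac cf+\frac{I(I+m-m_c)}{f+gI}.$$
Thus the concave function $m\mapsto\Lambda$ has its unique maximum $-c/f$ at $m_c$, and the first claim follows. For $f\le0$, every $I$ allowed in (4) satisfies $gI/(f+gI)\ge1$, so $\Lambda$ grows at rate at least $1/|g|$ as $m$ moves in the direction $\operatorname{sgn}g$. The last claim follows from (5). ∎

Note that (7) also covers currents that drive the phase backward.

We now let the charge multiplier depend on the phase. A *pair* $(c,\mu)$ consists of a real number and a function on $[0,2\pi]$ with finite total variation $\operatorname{Var}\mu$. If $P=\infty$, we require $\mu$ to be constant and extend functions of phase periodically. A pair determines
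$$I^*(\theta)=u(\theta,c,\mu(\theta)),\qquad v^*=f+gI^*,\qquad\Lambda^*(\theta)=\Lambda(\theta,c,\mu(\theta)).\tag{8}$$
It is *regular* if $\mu$ is Lipschitz and $v^*>0$ on $[0,2\pi]$. The feedback $I^*$ then accumulates the charge $p^*(\theta)=\int_0^\theta I^*/v^*$. The conditions that select the pair are
$$\int_0^{2\pi}\frac{d\theta}{v^*}=T,\qquad p^*(2\pi)=0,\tag{9}$$
$$|p^*|\le P,\qquad p^*\mu'=-P|\mu'|\quad\text{a.e.}\tag{10}$$
Thus $\mu$ may rise only where $p^*=-P$ and fall only where $p^*=P$. The associated concave functional is
$$D(c,\mu)=cT+\int_0^{2\pi}\Lambda^*(\theta)\,d\theta-P\operatorname{Var}\mu.\tag{11}$$

**Theorem 1.** *Under (A1) and (A2), the set $\mathcal T$ is an interval, possibly empty or a single point. For every $T$ in its interior, the following hold.*

1. *Exactly one regular pair $(c,\mu)$ satisfies (9) and (10).*
2. *Its feedback $I(t)=I^*(\theta(t))$ is the only optimal control of (P). More precisely, there is $\kappa>0$, equal to $1$ if $f>0$ or $P=\infty$, such that every admissible stimulus of any duration $T'$ satisfies*
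$$E[I]\ \ge\ V(T)+c(T'-T)+\kappa\int_0^{T'}\big(I(t)-I^*(\theta(t))\big)^2dt.\tag{12}$$
3. *This pair maximizes $D$ over all pairs, and $V(T)=D(c,\mu)$.*

*On the interior of $\mathcal T$, the function $V$ is strictly convex and $c$ is strictly increasing in $T$.*

*Remark 1.* For $P=\infty$, condition (10) is void and (9) is the system of two equations in [8]. The theorem shows that this system has exactly one solution with positive phase velocity. Every other admissible stimulus of duration $T$, including any other extremal, costs strictly more.

The next two subsections prove the theorem.

### B. Global Optimality

Along an increasing trajectory, integration by parts bounds $\int\mu(\theta)I\,dt$ by the peak charge times $\operatorname{Var}\mu$. The following lemma extends this to arbitrary trajectories. For excitable models, part of the trajectory is discarded by means of a weight. The proof is in Appendix A.

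**Lemma 2.** *Let $P<\infty$, let $\mu$ be Lipschitz, and let $I$ be a balanced stimulus of duration $T'$ and peak charge $P'$. For each $\varepsilon>0$ there is a measurable $w:[0,T']\to[0,1]$ such that, for all bounded Borel $\psi$,*
$$\int_0^{T'}w\,\psi(\theta)\dot\theta\,dt=\int_0^{2\pi}\psi,\qquad\int_0^{T'}w\,\mu(\theta)I\,dt\le P'\operatorname{Var}\mu+\varepsilon.\tag{13}$$
*If $f>0$, one may take $w\equiv1$ and $\varepsilon=0$.*

We claim that for every regular pair there is $\kappa>0$ such that every balanced stimulus satisfies
$$E[I]\ge cT'+\int_0^{2\pi}\Lambda^*-P'\operatorname{Var}\mu+\kappa\int_0^{T'}(I-I^*(\theta))^2dt.\tag{14}$$
If $\mu$ is constant, integrate (7) along the trajectory and use (2) and $\int I=0$. If $\mu$ is not constant and $f>0$, use Lemma 2 with $w\equiv1$. In both cases $\kappa=1$.

In the remaining case $f(0)>0$ and $f$ has a zero. Regularity at that zero gives $R=-cg^2>0$, so $c<0$. By the Cauchy–Schwarz inequality,
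$$I^2-c\ge\kappa(I-I^*)^2,\qquad\kappa=\frac{|c|}{|c|+\max|I^*|^2}.$$
Multiply this inequality by $1-w$ and (7) by $w$, add, and integrate. Applying (13) and letting $\varepsilon\to0$ proves (14).

Suppose now that a regular pair satisfies (9) and (10). Its feedback is admissible and has duration $T$. Since $\int\mu\,dp^*=-\int p^*\mu'=P\operatorname{Var}\mu$, its cost is
$$\int_0^{2\pi}\frac{(I^*)^2}{v^*}\,d\theta=\int_0^{2\pi}\Lambda^*+cT-\int_0^{2\pi}\mu\,dp^*=D(c,\mu).$$
Together with (14), this proves $V(T)=D(c,\mu)$ and (12).

The last term of (12) vanishes only if $\dot\theta=v^*(\theta)$. This equation has a unique solution starting at $0$, which reaches $2\pi$ only at time $T$. Hence the optimal control is unique.

For any other pair $(\tilde c,\tilde\mu)$, testing (4) with $I^*$ gives
$$D(\tilde c,\tilde\mu)\le V(T)+\int\tilde\mu\,dp^*-P\operatorname{Var}\tilde\mu\le V(T).$$
Thus statement 1 implies statements 2 and 3. Applying (12) to the optimal control for another interior time $T'$ gives $V(T')>V(T)+c(T'-T)$, which yields the last sentence of the theorem.

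### C. Existence and Uniqueness of the Multipliers

Let $\mathcal B_n$ be the set of pairs for which $|c|$, $\sup|\mu|$, and $\operatorname{Var}\mu$ are at most $n$. The next lemma is proved in Appendix B.

**Lemma 3.** *For every $T>0$ and $n\ge1$, the maximum of $D$ over $\mathcal B_n$ is attained at a regular pair.*

Let $T_1<T<T_2$ with $T_1,T_2\in\mathcal T$. We construct a regular pair satisfying (9) and (10). This also shows that $T\in\mathcal T$, so that $\mathcal T$ is an interval.

*Bounds on $c$ and $\operatorname{Var}\mu$.* Let $(c,\mu)$ be given by Lemma 3. The pair $(-1,0)$ is regular because $R=f^2+g^2>0$, so $d=D(-1,0)$ is finite. By (14), every admissible stimulus satisfies
$$d\le D(c,\mu)\le E[I]+c(T-T')-(P-P')\operatorname{Var}\mu.\tag{15}$$
Taking $T'=T_1$ and $T'=T_2$ bounds $|c|$ independently of $n$. If $P<\infty$, Proposition 1 below, whose proof does not use the theorem, supplies a balanced stimulus with $P'<P$. Then (15) bounds $\operatorname{Var}\mu$ as well.

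*Bound on $\mu(0)$.* The function $f$ is positive somewhere. Otherwise $g$ has no zero, and every trajectory from $0$ to $2\pi$ has $\int I\,dt=\int_0^{2\pi}d\theta/g-\int(f/g)\,dt\neq0$.

We construct a bounded function $u_+(\theta)$ with $|u_+|\le M$, $\inf(f+gu_+)>0$, and
$$Q_+=\int_0^{2\pi}\frac{u_+}{f+gu_+}\,d\theta>0.$$
If $g>0$ on $\{f\le0\}$, take $u_+=M_1$ where $g>0$ and a small positive constant elsewhere. Otherwise some component of $\{f\le0\}$ has $g<0$. Near its boundary there is a compact interval on which $g<0$ and $0<-f/g<M$. Take $u_+=-f/g-\delta$ on this interval and $u_+=M_1\operatorname{sgn}g$ elsewhere. Then $Q_+\to\infty$ as $\delta\downarrow0$.

Symmetrically, there is $u_-$ with $Q_-<0$. Testing (4) with $u_\pm$ and using the previous bounds gives $d\le C+\mu(0)Q_\pm$, with $C$ independent of $n$. Hence $\mu(0)$ is bounded.

*Stationarity.* For large $n$, none of the three bounds defining $\mathcal B_n$ is attained. The pair is regular, so Lemma 1(a) allows differentiation under the integral in (11). Varying $c$ and adding constants to $\mu$ gives (9).

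Let $P<\infty$. Adding $\pm\eta\mathbf 1_{[0,z]}$ to $\mu$ raises its variation by at most $\eta$, so $|p^*(z)|\le P$. Replacing $\mu$ by $(1\pm\eta)\mu$ gives $\int\mu\,dp^*=P\operatorname{Var}\mu$, that is, $\int(p^*\mu'+P|\mu'|)=0$. The integrand is nonnegative, and (10) follows.

*Uniqueness.* Let $(c,\mu)$ and $(\tilde c,\tilde\mu)$ be regular pairs satisfying (9) and (10). By Section II-B they have the same $I^*$ and $p^*$. If $I^*(\theta)\ne0$, then $|p^*(\theta)|<P$, because $p^*$ is continuously differentiable and vanishes at both endpoints. Hence both multipliers are locally constant on $\{I^*\ne0\}$.

Where $|I^*|<M$, formula (5) gives $\mu f+cg=-I^*(2f+gI^*)$. Therefore
$$(\mu-\tilde\mu)f+(c-\tilde c)g=0\quad\text{where }|I^*|<M.\tag{16}$$
Charge balance forces $I^*$ to have a zero, and $f=v^*>0$ at every zero.

If $I^*\not\equiv0$, choose an open interval that ends at a zero of $I^*$ and on which $0<|I^*|<M$ and $f>0$. There the multipliers are constant but $I^*$ is not. For $f>0$, formula (5) depends on $\theta$ only through $g/f$. So $g/f$ is not constant on this interval, and (16) gives $c=\tilde c$.

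If $I^*\equiv0$, then $f>0$, $p^*\equiv0$, and both multipliers are constant. Whenever $f>0$, identity (2) shows that every balanced stimulus satisfies
$$T'=T_0-\int_0^{T'}\frac gf\,I\,dt,\qquad T_0=\int_0^{2\pi}\frac{d\theta}f.\tag{17}$$
A constant $g/f$ would force $\mathcal T=\{T_0\}$. Thus (16) again gives $c=\tilde c$.

In both cases $\mu=\tilde\mu$ at the zeros of $I^*$, and hence everywhere by continuity and local constancy. This completes the proof of Theorem 1. ∎

### D. Switching Structure and Feasible Spiking Times

A *pulse* is a maximal interval on which $I^*\ne0$.

**Corollary 1.** *Let $T$ be interior to $\mathcal T$, and suppose $\{\theta\in[0,2\pi]:f>0\}$ is a union of $N$ intervals on each of which $g/f$ is strictly monotone. Then the zeros of $I^*$ in each of these intervals form a connected set, so there are at most $N+1$ pulses. Unless $I^*\equiv0$, we have $|p^*|=P$ on every nondegenerate interval of zero current.*

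*Proof.* Assume $I^*\not\equiv0$. If $f$ has a zero, regularity gives $c<0$. If $f>0$, then (12) with $I=0$ gives $c(T-T_0)>0$. In either case $c\neq0$, so $m_c$ is strictly monotone on each of the $N$ intervals.

All zeros of $I^*$ lie in these intervals and satisfy $\mu=m_c$. Since $\mu$ is constant on a pulse, a pulse cannot lie between two zeros in the same interval. On an interval of zero current, $p^*$ is constant and $\mu=m_c$ is not, so (10) gives $|p^*|=P$. ∎

The next two results are proved in Appendix C. For each connected component $Z$ of $\{f\le0\}\cap[0,2\pi]$, put
$$q_Z=\int_Z\frac{d\theta}{|g|+f/M},\qquad P_0=\tfrac12\max_Zq_Z,\tag{18}$$
with $P_0=0$ if $f>0$. The maximum exists because the integrand is bounded on $\{f\le0\}$.

**Proposition 1.** *Let $0<P<\infty$ and assume (3). Then $\mathcal T$ is nonempty if and only if $P>P_0$. In that case some balanced stimulus has peak charge less than $P$.*

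**Proposition 2.** *Let $f>0$, $M=\infty$, and $P<\infty$, so that $g(0)=0$ by (A2). Suppose $g$ has finitely many zeros in $[0,2\pi]$. On each interval $J$ between consecutive zeros, use the coordinate $x=\int d\theta/|g|\in\mathbb R$ and write $h_J(x)=|g|/f$. Then*
$$\inf\mathcal T=\sum_J\int_{\mathbb R}\min_{|y|\le P}h_J(x+y)\,dx,\qquad\sup\mathcal T=\sum_J\int_{\mathbb R}\max_{|y|\le P}h_J(x+y)\,dx.\tag{19}$$

*Remark 2.* For $f>0$ and $P<\infty$, apply Lemma 2 with $\mu=\pm g/f$ in (17). This gives
$$|T-T_0|\le P\operatorname{Var}(g/f)\quad\text{for all }T\in\mathcal T.\tag{20}$$
The charge limit therefore caps the shift of the spike, whatever the available power.

*Remark 3.* Assumption (A2) cannot be removed. Appendix C gives a model that violates it and in which, for an interval of feasible times, every admissible trajectory reverses direction.

## III. Examples

The three models below were also considered in [8]. They satisfy (A1) and (A2) for all $M$ and $P$. Statements about optimal controls refer to interior spiking times. When $h_J$ is even and decreasing in $|x|$, its contributions to (19) are $2\int_P^\infty h_J$ and $\int_{\mathbb R}h_J+2Ph_J(0)$.

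### A. Sinusoidal Phase Model

Let $f=\omega$ and $g=z_d\sin\theta$, with $\omega,z_d>0$. The reflection $\theta(t)\mapsto2\pi-\theta(T-t)$, $I(t)\mapsto-I(T-t)$ preserves (P). By uniqueness, $I^*$ is odd about $\pi$, and so $\mu(\pi)=m_c(\pi)=0$. For $P=\infty$, this shows that the choice $\mu=0$ in [8] is globally optimal. For every $P$, Corollary 1 gives at most four pulses.

For $M=\infty$ and $P<\infty$, both half cycles have $h_J(x)=(z_d/\omega)\operatorname{sech}(z_dx)$. Hence
$$\inf\mathcal T=\frac8\omega\arctan e^{-z_dP},\qquad\sup\mathcal T=\frac{2\pi+4z_dP}{\omega}.$$
The upper limit shows that (20) is sharp.

### B. SNIPER Phase Model

Let $f=\omega$ and $g=z_d(1-\cos\theta)$, with $\omega,z_d>0$, and let $T\ne2\pi/\omega$. The same reflection with $I(t)\mapsto I(T-t)$ shows that $I^*$ is even about $\pi$, so $p^*(\pi)=0$. By Corollary 1, the zeros of $I^*$ in $[0,\pi]$ form an interval $[\theta_1,\theta_2]$. Therefore
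$$\mu(\theta)=-\frac c\omega\begin{cases}g(\theta_1),&0\le\theta\le\theta_1,\\ g(\theta),&\theta_1\le\theta\le\theta_2,\\ g(\theta_2),&\theta_2\le\theta\le\pi.\end{cases}$$
The three numbers $c,\theta_1,\theta_2$ satisfy the two equations (9), together with either $\theta_1=\theta_2$ or $p^*(\theta_1)=P\operatorname{sgn}c$. In the latter case, a delayed spike is produced by three pulses of charge $P,-2P,P$, separated by two intervals of zero current. The signs are reversed for an advanced spike.

For $M=\infty$ and $P<\infty$, we have $h_J(x)=2z_d/[\omega(1+z_d^2x^2)]$, and
$$\inf\mathcal T=\frac{2\pi-4\arctan(z_dP)}\omega,\qquad\sup\mathcal T=\frac{2\pi+4z_dP}\omega.$$

### C. Theta Neuron Phase Model

Let $g=1-\cos\theta$ and $f=1+\cos\theta+I_bg$, in the excitable regime $I_b=-a^2$ with $a>0$. In the coordinate $x=-\cot(\theta/2)$ we have $dx=d\theta/g$ and $f/g=x^2-a^2$. Condition (3) reads $M>a^2$. By Proposition 1, an admissible stimulus then exists exactly when
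$$P>\frac M{\sqrt{M-a^2}}\arctan\frac a{\sqrt{M-a^2}},$$
where the right side equals $a$ for $M=\infty$. For the values $I_b=-0.25$ and $M=1$ used in [8], the threshold is $\pi/(3\sqrt3)$. Above it $\mathcal T$ is a half-line, because the phase can wait at a zero of $f$ without current. By Corollary 1, the optimal stimulus has at most three pulses.

## IV. Discussion

Under (A1) and (A2), and for interior spiking times, the nonconvex problem (P) reduces exactly to the concave maximization of (11). Any regular solution of (9) and (10) is the global optimum. Inequality (12) also bounds the deviation of an admissible stimulus from the optimal feedback in terms of its excess power. The theorem applies to smooth periodic fits of measured response curves, provided that (A2) is checked when the charge is limited.

The theorem does not cover the at most two endpoints of $\mathcal T$. These belong to the time-optimal problem, whose solutions for $P=\infty$ can be discontinuous and can hold the phase fixed [9], [10]. Our results also concern the phase model itself, and we have not estimated the error of applying the controls to a full conductance-based model. A natural next question is whether a similar duality holds for several neurons that share one electrode.

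## Appendix A: Proof of Lemma 2

Recall that $0<\theta<2\pi$ on $(0,T')$.

*Case I: $f>0$.* Put $q(z)=\int_{\{\theta(t)<z\}}I\,dt$. Fubini's theorem and charge balance give
$$\int_0^{T'}\mu(\theta)I\,dt=-\int_0^{2\pi}q(z)\mu'(z)\,dz,$$
so it suffices to show $|q(z)|\le P'$ for $0<z<2\pi$.

Let $t_1\le t_2$ be the first and last times at which $\theta=z$. If $t_1=t_2$, then $q(z)=p(t_1)$. Otherwise the trajectory on $[t_1,t_2]$ is a closed loop. It meets no zero of $g$, since these are one-way, so $g(\theta(t))$ has constant sign there.

Split $[t_1,t_2]$ into $A=\{\theta<z\}$ and $B=\{\theta\ge z\}$. By (2), $\int_A\dot\theta/g=\int_B\dot\theta/g=0$. Since $I=(\dot\theta-f)/g$, we get
$$\int_AI=-\int_A\frac fg,\qquad\int_BI=-\int_B\frac fg.$$
These numbers are both nonnegative or both nonpositive. Hence $q(z)=p(t_1)+\int_AI$ lies between $p(t_1)$ and $p(t_2)$.

*Case II: general $f$.* Choose $0=z_0<\dots<z_r=2\pi$ so that $\mu$ oscillates by at most $\delta$ on each cell and the trajectory spends zero time at each $z_k$. The second requirement excludes only countably many levels.

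For $i<j$, let $t_j$ be the first time at $z_j$, and let $s_{ij}$ be the last earlier time at $z_i$. Then $z_i\le\theta\le z_j$ on $[s_{ij},t_j]$, and also $s_{0j}=0$ and $t_r=T'$. For $i<k\le j$, let $w_{ijk}$ be the indicator of
$$\{t\in[s_{ij},t_j]:z_{k-1}<\theta(t)<z_k\}.$$
For fixed $k$, let $W_k$ be the convex hull of these functions. By (2), each $w\in W_k$ satisfies $\int w\psi(\theta)\dot\theta=\int_{z_{k-1}}^{z_k}\psi$. The values $\int wI$ for $w\in W_k$ fill an interval $[\alpha_k,\beta_k]$.

Set $b_0=b_r=0$ and $b_k=P'$ otherwise. Since $\sum_{i<k\le j}\int w_{ijk}I=p(t_j)-p(s_{ij})$, we have
$$\sum_{i<k\le j}\alpha_k\le b_i+b_j,\qquad\sum_{i<k\le j}\beta_k\ge-b_i-b_j.\tag{21}$$
We use the standard shortest-path solution of difference constraints. Put $\ell(i,j)=\sum_{i<k\le j}\beta_k$ for $i\le j$, and $\ell(i,j)=-\sum_{j<k\le i}\alpha_k$ for $i>j$. Define
$$x_j=\min_i\{b_i+\ell(i,j)\}.$$
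The choice $i=j$ gives $x_j\le b_j$, and (21) gives $x_j\ge-b_j$. Each difference $\ell(i,k)-\ell(i,k-1)$ equals $\alpha_k$ or $\beta_k$, so $x_k-x_{k-1}\in[\alpha_k,\beta_k]$.

Choose $w_k\in W_k$ with $\int w_kI=x_k-x_{k-1}$, and let $w=\sum_kw_k$. At most one summand is nonzero at each time, so $0\le w\le1$, and the identity in (13) holds. Summation by parts, with $x_0=x_r=0$, gives
$$\int w\mu(\theta)I\le\sum_k\mu(z_k)(x_k-x_{k-1})+\delta\|I\|_{L^1}\le P'\operatorname{Var}\mu+\delta\|I\|_{L^1}.$$
Taking $\delta$ small completes the proof. ∎

## Appendix B: Proof of Lemma 3

Testing (4) with $M_1\operatorname{sgn}g$ bounds $\Lambda^*$ from above, uniformly on $\mathcal B_n$. Helly's selection theorem, Fatou's lemma, and lower semicontinuity of the variation yield a maximizer $(c,\mu)$. Since $D(c,\mu)\ge D(-1,0)$, the function $\Lambda^*$ is integrable. We may take $\mu$ right-continuous on $[0,2\pi)$ and left-continuous at $2\pi$. Below, $L$ denotes a local constant.

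*Step 1: the passage time is finite.* For $0<s\le1$, let $(c_s,\mu_s)=(1-s)(c,\mu)+s(-1,0)$, and let $u_s,v_s,\Lambda_s$ be the corresponding functions of phase. At almost every phase $\Lambda^*$ is finite, so $f>M|g|$ or $R\ge0$. The new value of $R$ is $(1-s)R+s(f^2+g^2)$, and hence $v_s>0$ almost everywhere. At such a phase,
$$\Lambda_s=(1-s)\frac{u_s^2+\mu u_s-c}{v_s}+s\frac{u_s^2+1}{v_s}\ge(1-s)\Lambda^*+\frac s{v_s}.$$
Maximality and $\operatorname{Var}\mu_s\le\operatorname{Var}\mu$ give $\int\Lambda_s\le\int\Lambda^*+s(c+1)T$. Thus $\int1/v_s\le\int\Lambda^*+(c+1)T$. Letting $s\to0$, continuity of (6) and Fatou's lemma give
$$\int_0^{2\pi}\frac{d\theta}{v^*}<\infty.\tag{22}$$

*Step 2: $v^*(z)>0$ if $\mu$ is constant on a two-sided neighborhood of $z$.* Suppose $v^*(z)=0$. Then $R(z)\le0$, $f(z)\le M|g(z)|$, and $g(z)\ne0$. Near $z$ we have $(f-M|g|)^+\le L|\theta-z|$, and by (A1),
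$$R(\theta)\le R'(z)(\theta-z)+L^2(\theta-z)^2.$$
On a side of $z$ where the linear term is nonpositive, (6) gives $v^*\le L|\theta-z|$. This contradicts (22).

For $P=\infty$, Step 2 and periodicity prove the lemma. From now on let $P<\infty$.

*Step 3: truncation.* Let $J$ be a relatively open interval of $[0,2\pi]$ and $K\in\mathbb R$. We claim that
$$\begin{aligned}m_c\ge K\text{ on }J&\ \Longrightarrow\ \min\{\mu,K\}\text{ is constant on }J,\\ m_c\le K\text{ on }J&\ \Longrightarrow\ \max\{\mu,K\}\text{ is constant on }J.\end{aligned}\tag{23}$$
For the first implication, take distinct $x,y\in J$ and put $k=\min\{\mu(x),K\}$. Replace $\mu$ by $\max\{\mu,k\}$ strictly between $x$ and $y$. Since $\mu(x)\ge k$, the new variation on the closed interval between them is at most
$$\operatorname{Var}\max\{\mu,k\}+(k-\mu(y))^+\le\operatorname{Var}\max\{\mu,k\}+\operatorname{Var}\min\{\mu,k\}=\operatorname{Var}\mu.$$
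The new pair therefore lies in $\mathcal B_n$. By Lemma 1(b), it has a larger value of $D$ unless $\mu\ge k$ almost everywhere between $x$ and $y$. One-sided continuity then gives $\mu\ge\min\{\mu(x),K\}$ throughout $J$. As $x$ is arbitrary, the first implication follows. The second is symmetric.

*Step 4: if $f$ has a zero, then $c<0$.* Let $z\in(0,2\pi)$ be its first zero. By the symmetry $(g,I,\mu)\mapsto(-g,-I,-\mu)$, we may assume $g(z)>0$. If $c>0$, then $R<0$ and $f<M|g|$ near $z$. So $v^*=0$ there, contrary to (22).

If $c=0$, then $v^*(z)=0$ and $m_c\ge0$ near $z$. By (23), near $z$ the function $\mu$ is either a negative constant or nonnegative. Step 2 excludes the first possibility. In the second, just to the left of $z$ we have $R\le f^2$ and $v^*\le f\le L|\theta-z|$, again contrary to (22).

*Step 5: regularity.* By Step 4, $m_c$ is continuous with values in $[-\infty,\infty]$. Then (23) shows that $\mu$ is constant near every point where $\mu\ne m_c$, including every point where $f\le0$. On an interval where $f>0$, apply (23) with $K$ equal to the infimum and the supremum of $m_c$. This shows that the oscillation of $\mu$ is at most that of $m_c$. Hence $\mu$ is locally Lipschitz, and so Lipschitz on $[0,2\pi]$.

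Where $\mu=m_c$, we have $v^*=f>0$. At the other interior points, Step 2 gives $v^*>0$. At the endpoints, $v^*\ge f(0)-M|g(0)|>0$ by (A2). ∎

## Appendix C: Feasible Charges and Spiking Times

*Proof of Proposition 1.* Suppose $P>P_0$. Each component of $\{f\le0\}$ lies in the interior of an interval $[a,b]\subset(0,2\pi)$ such that $f(a),f(b)>0$, $g\neq0$ and $f<M|g|$ on $[a,b]$, and $\int_a^bd\theta/(|g|+f/M)<2P$. Finitely many of these intervals cover $\{f\le0\}$. Cutting at their endpoints gives nonoverlapping intervals with the same endpoint, sign, and integral properties.

Take $M_1=M$ if $M$ is finite, and $M_1$ large otherwise. Then $q=\int_a^bd\theta/(|g|+f/M_1)<2P$ on each interval. With $\sigma=\operatorname{sgn}g$, traverse the interval in three stages:

1. Hold the phase at $a$ with the current $-f/g$ until $p=-\sigma q/2$.
2. Apply $I=\sigma M_1$ until the phase reaches $b$, at which time $p=\sigma q/2$.
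3. Hold the phase at $b$ until $p=0$.

Outside these intervals $f>0$, and we use zero current. This stimulus is balanced and has peak charge less than $P$.

Conversely, take an admissible stimulus and a component $Z=[a,b]$ with $a<b$. By symmetry assume $g>0$ on $Z$, and choose $a'\in(0,a)$ with $g>0$ on $[a',b]$. Let $t$ be the first time at $b$, and let $s'<s$ be the last earlier times at $a'$ and $a$.

On $[s,t]$, the inequalities $f\le0$ and $I\le M$ imply $I\ge\dot\theta/(g+f/M)$. Thus $p(t)-p(s)\ge q_Z$ by (2). On $[s',s]$, put
$$y=p+P+\int_\theta^a\frac{dz}{g(z)}.$$
Since $f\le L(a-\theta)^+$ on $[a',b]$ and $p+P\ge0$, we have $\dot y=-f/g\ge-L'y^+$ for a constant $L'$. As $y(s')>0$, it follows that $p(s)+P=y(s)>0$. Therefore $q_Z<2P$ for every $Z$, and $P>P_0$. ∎

*Proof of Proposition 2.* The zeros of $g$ are one-way, so each $J$ is traversed during a single time interval. The coordinate $x$ ranges over $\mathbb R$ because $g$ is Lipschitz and vanishes at the ends of $J$. With $\sigma=\operatorname{sgn}g$, the variable $\phi=x-\sigma p$ satisfies $\dot\phi=1/h_J(x)>0$ and runs from $-\infty$ to $\infty$. The time spent in $J$ is therefore
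$$\int_{\mathbb R}h_J(\phi+\sigma p)\,d\phi.$$
Since $|p|\le P$, every feasible time lies between the two quantities in (19).

Conversely, let $y$ be smooth and compactly supported with $|y|\le P$. The equations $\dot\phi=1/h_J(\phi+y(\phi))$, $x=\phi+y(\phi)$, and $p=\sigma y(\phi)$ define a trajectory through $J$ with bounded current and zero net charge. Such functions $y$ approximate almost everywhere a measurable choice of minimizers, or of maximizers, in (19). The derivative $d(\log h_J)/dx=\sigma f\,(g/f)'$ is bounded, so $h_J(\phi+y)\le Ch_J(\phi)$. Also $\int_{\mathbb R} h_J=\int_Jd\theta/f<\infty$. Dominated convergence proves (19). ∎

*The example of Remark 3.* Take $f=1$, $g=2-\sin\theta$, and $M=\infty$. Put $x=\int_0^\theta dz/g$, $X=x(2\pi)$, and $h(x)=g(\theta)$. The preceding argument, now with $\phi\in[0,X]$, gives $T=\int_0^Xh(\phi+p)\,d\phi$. It also shows that the feasible times include an interval with upper limit
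$$\int_0^X\max_{|y|\le P}h(\phi+y)\,d\phi.$$
For a nondecreasing trajectory, the maximum is further restricted by $0\le\phi+y\le X$. Since $h$ is strictly decreasing near $0$, this restriction strictly lowers the integral when $P$ is small. Feasible times above the lowered value are reached only by trajectories that reverse direction.
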